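# Semiparametric Contextual Bandits with a Handful of Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semiparametric contextual bandit, the reward of an action is a linear function of its $d$ features plus an arbitrary baseline shared by all actions. Krishnamurthy, Wu and Syrgkanis (2018) showed that deterministic algorithms suffer linear regret in this model, and that fresh randomness in each of $T$ rounds yields $\tilde O(d\sqrt T)$ regret. We determine how much randomness this guarantee requires when $T$ is large relative to $d$. Against an adaptive adversary the answer is $\tilde\Theta(T)$ bits. Against an oblivious adversary, $\log_2(d/\delta)$ bits are necessary for confidence $1-\delta$, and $O(\log\log(T/\delta))$ further bits suffice. For estimating a constant treatment effect in a two-arm trial, the dependence on $T$ disappears. Six coin flips give error $T^{-1/2+o(1)}$ with probability above 95% for every bounded baseline, whereas designs that fix the assignments in advance need $(1-o(1))\log_2T$ flips. Our algorithms force any baseline that biases many seeds to reveal the rewards those seeds would have observed.

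## 1 Introduction

Clinical trials, mobile health studies and online experiments all measure a simple effect against a complicated background. Outcomes drift for reasons that cannot be modeled, and the standard protection is to randomize. Krishnamurthy, Wu and Syrgkanis (2018) made this precise for sequential decisions. In their model the effect of an action is linear, while the baseline reward is chosen by an adversary. They proved that every deterministic learner can be forced into linear regret, and that their randomized algorithm BOSE does essentially as well as if there were no confounding.

These results sit at two extremes, since BOSE may draw fresh randomness in every round. They leave open a basic question about the resource that makes learning possible:

> *How many random bits does a learner need in order to be robust to arbitrary confounding?*

A learner with $B$ bits is a list of $m=2^B$ deterministic learners, one of which is selected by a random seed. Any one of them can be defeated, so the question is how many can be defeated at once. Classical design theory suggests a pessimistic answer. If a trial draws its assignments from $m$ fixed sequences, a baseline built from those sequences biases all of them by roughly $m^{-1/2}$. Accuracy $T^{-1/2}$ then requires about $T$ seeds.

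We show that a learner who reacts to its rewards escapes this obstruction.

- For every $m$ there is a list of $m$ deterministic learners such that, on every instance fixed in advance, all but $\tilde O(d)$ of them have regret $\tilde O(d\sqrt T)$. For any list, $\min(d,m)$ members can be defeated simultaneously.
- In a two-arm trial there is a list of $m$ deterministic designs such that, for every baseline, all but **two** estimate the effect with error $T^{-1/2+o(1)}\sqrt{\log m}$.
- If the adversary reacts to past actions, the optimal regret with $B\le T$ bits is $\tilde\Theta(\min\{T,dT/\sqrt B\})$.

The upper bounds hold even when there is no noise, so they do not extract randomness from the environment.

The main idea is to let each seed encode a few of its early rewards in the signs that it later uses for exploration. To bias a seed, the baseline must correlate with that seed's signs. Every other seed can detect this correlation and decode the early rewards, which from its point of view are counterfactual outcomes. The adversary can also plant false messages. We design a vote in which a false message misleads few seeds and counts as evidence for the true parameter for all the others.

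## 2 Preliminaries

In round $t\in[T]$ the learner sees a context $x_t=\{z_{t,a}\}_{a\in\mathcal A}\subset\mathbb R^d$, where $\mathcal A$ is finite. It chooses $a_t$ and receives
$$r_t=\langle\theta,z_{t,a_t}\rangle+f_t(x_t)+\xi_t .$$
The confounder $f_t$ and the centered noise $\xi_t$ are generated before $a_t$ is chosen. We call $g_t=f_t(x_t)+\xi_t$ the *baseline*. The regret is $\mathrm{Reg}(T)=\sum_t\max_a\langle\theta,z_{t,a}-z_{t,a_t}\rangle$.

A learner draws a *seed* $s$ uniformly from $[m]$, and its actions are deterministic functions of $s$ and the observed history. It uses $B$ bits if $m=2^B$. We assume $m\ge2$ and $T\ge\max(d,8)$.

**Assumption 1 (Environment).** The adversary knows the learner but not its seed. An *adaptive* adversary may use all earlier contexts, actions and rewards. For an *oblivious* adversary, the sequence $(x_t,g_t)_{t\le T}$ is independent of the seed, and we condition on it.

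**Assumption 2 (Boundedness).** Each of $\|\theta\|_2$, $\|z_{t,a}\|_2$, $|f_t|$ and $|\xi_t|$ is at most $1$.

The *two-arm trial* is the case $d=1$ with actions $\pm1$, so that $r_t=g_t+\theta a_t$. There the goal is to estimate $\theta$.

**Related work.** Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019) study this reward model through centered features. Kirschner and Krause (2021) reduce it to dueling feedback. Kim, Kim and Oh (2025) obtain $\tilde O(\sqrt{dT\log|\mathcal A|})$ regret for fixed features, a rate that Jin (2026) rules out for adaptive action sets. These works do not limit the number of random bits.

In experimental design, the cost of insufficient randomization appears as selection bias (Blackwell and Hodges, 1957) and accidental bias (Efron, 1971); see also Wu (1981) and Harshaw et al. (2024). Propositions 3 and 2 below are versions of these two obstructions. Neyman and Okada (2000) and Gossner and Vieille (2002) study limited entropy against a reacting opponent in repeated games.

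Against an oblivious opponent, the standard way to save randomness is to sample a short list of random tapes (Ahlswede, 1978; Newman, 1991). Langberg (2004) combines a short key with list decoding to defeat a jammer. These methods give seeds of logarithmic length. Our decoding problem resembles a hat puzzle (Hardin and Taylor, 2008), because each seed sees the bias of every seed except itself. We know of no earlier use of outcome-dependent assignments to get below logarithmic seed length in this setting.

## 3 Algorithm and Results

### 3.1 Lower Bounds

We begin with three limits, all proved in Appendix A. The first iterates the argument of Krishnamurthy et al. against deterministic learners.

**Proposition 1.** *For every learner and every $k\le\min(d,m)$, there is an oblivious instance with two actions on which at least $k$ seeds have regret at least $T/(2k^{3/2})$.*

Thus regret below $T/(2d^{3/2})$ with probability $1-\delta$ requires $\log_2(d/\delta)$ bits. Conventional designs need far more.

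**Proposition 2.** *Suppose that the assignments in a two-arm trial depend only on the seed. For every estimator there is an oblivious instance on which, with probability at least $1/3$, the error is at least $\frac1{10}\max\{m^{-1},(2m\log(20T))^{-1/2}\}$.*

Against an adaptive adversary, one bit buys only one useful observation.

**Proposition 3.** *Let $B'=\min(B,T)$. For every $B$-bit learner there is an adaptive instance on which, with probability at least $1/32$,*
$$\mathrm{Reg}(T)\ge\frac T{16}\min\Big\{1,\frac d{7\sqrt{B'}}\Big\}.$$
*Conversely, a polynomial-time $B$-bit learner has regret $O(dT\log(T/\delta)/\sqrt{B'})$ with probability $1-\delta$ on every adaptive instance.*

### 3.2 The Algorithm

We call the algorithm ECHO, for "Estimation from Counterfactual HistOries." Set
$$\ell=\lceil\log_{4/3}(9T)\rceil,\qquad \eta=\frac1{(4\ell+2)T^2},\qquad \mathcal R=\eta\mathbb Z\cap[-4,4].$$
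Let $\Theta$ be an $\eta/2$-net inside the unit ball, with $|\Theta|\le(6/\eta)^d$. ECHO rounds every reward to $\mathcal R$ and breaks all ties by fixed rules. A quantity is *public* if it is determined by the contexts seen so far. The algorithm has four components.

**Tags.** A code $c:\mathcal X\to\{0,1\}^n$ is *$k$-cover-free* if, for every element and every set of at most $k$ other elements, some coordinate is $1$ on the first and $0$ on the others (Kautz and Singleton, 1964). Independent entries of mean $1/(k+1)$ and a union bound show that $n=O(k^2\log|\mathcal X|)$ suffices.

Fix such a code on $[m]$ with $k=2\ell$, and call its $n$ coordinates *buckets*. Bucket $j$ holds a public matrix $U_j$, initially $T^{-2}I$. Round $t$ is a *tagging round* if there are a bucket $j$ and actions $a^0,a^1$ for which $\Delta=z_{t,a^1}-z_{t,a^0}$ satisfies $\|\Delta\|_{U_j^{-1}}>1$. In that case we take the first such triple and add $\Delta\Delta^\top$ to $U_j$, and seed $s$ plays $a^{c_j(s)}$. Each update at least doubles a determinant, so there are at most $N=n\lceil d\log_2(1+4T^3)\rceil$ tagging rounds.

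The other rounds are *ordinary*. The *level* of an ordinary round is the number of tagging rounds before it. A *label* of level $i$ is a pair in $[m]\times\mathcal R^i$. The label of seed $s$ is $e_s=(s,y_s)$, where $y_s$ lists its first $i$ tagging rewards.

**Action selection.** In an ordinary round, given a center $\bar\theta$ and a matrix $V$, we apply the BOSE filter
$$\mathcal A_t=\{a:\ \langle\bar\theta,z_{t,b}-z_{t,a}\rangle\le\gamma\|z_{t,b}-z_{t,a}\|_{V^{-1}}\ \text{ for all }b\}.\tag{1}$$
This set contains the greedy action. As in Saha (2021), we take $a^+,a^-\in\mathcal A_t$ farthest apart in the norm $\|\cdot\|_{V^{-1}}$. Write their features as $\mu_t\pm h_t$. We play one of the two and add $h_th_t^\top$ to $V$, which starts at $I$.

The center must have a short description. We maintain *anchors* $b_1,b_2,\ldots\in\mathbb R^d$ with integer values $\omega_1,\omega_2,\ldots$, and set
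$$W=I+\sum_pb_pb_p^\top,\qquad\bar\theta=W^{-1}\sum_pb_p\omega_p .$$
After each ordinary round we compute an estimate $\hat\theta\in\Theta$ as described below. Then, while $V\not\preceq2W$, we do the following.

1. Add the anchor $W^{1/2}q$, where $q$ is a top unit eigenvector of $W^{-1/2}VW^{-1/2}$.
2. If this is anchor number $p$, and $2^\nu$ is the largest power of two dividing $p$, reset the value of each of the last $2^\nu$ anchors $b$ to the integer nearest $\langle b,\hat\theta\rangle$.

Step 1 preserves $W\preceq V$ and doubles $\det W$, so there are at most $P=\lceil d\log_2(1+T)\rceil$ anchors. Step 2 is the binary-counter schedule of Bentley and Saxe (1980). In total it assigns at most $P'=\lceil P\log_2(2P)\rceil$ integers, all in $[-T,T]$. We call their list the *record*.

**Signs.** In an ordinary round $t$ of level $i$, a public table gives a sign $\sigma_t(e)$ to every label $e$ of level $i$. Seed $s$ plays $a^+$ or $a^-$ according to $\sigma_t(e_s)$.

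A *plan* $\pi$ consists of a seed, a string in $\mathcal R^N$ and a record of length $P'$. Let $\Pi$ be the set of plans. A plan has a label at every level, obtained by truncating its string. Reading the anchor values from its record determines public vectors $h_t^\pi,\mu_t^\pi$ that do not depend on the signs. Write $\sigma^\pi_t$ for its sign and $\phi_t^\pi=\mu_t^\pi+\sigma_t^\pi h_t^\pi$ for its chosen feature. Every execution of ECHO follows some plan.

Let $J(i,t)$ be the set of ordinary rounds up to time $t$ whose level is at least $i$. For a real sequence $\zeta$, and with $J=J(i,t)$, define
$$\|\zeta\|_{\pi,i,t}=\Big\|\sum_{t'\in J}\sigma^\pi_{t'}h^\pi_{t'}\zeta_{t'}\Big\|_{V_J^{-1}},\qquad V_J=I+\sum_{t'\in J}h^\pi_{t'}(h^\pi_{t'})^\top .$$
This seminorm is at most $\|\zeta\|_2$. It measures the error that $\zeta$ causes in orthogonalized regression on $J$. Put
$$X=4(N+1)T|\Pi|^2|\Theta||\mathcal R|,\qquad\beta=1+3\sqrt{d\log(1+T)+2\log X}.$$

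**Lemma 4.** *There is a deterministic public rule for the signs such that the following hold for every context sequence and every level $i$.*

*(a) For all $\pi$, $t$ and $w\in\Theta$, we have $\|\langle w,\mu^\pi\rangle\|_{\pi,i,t}\le\beta-1$. Also $\|\langle w,\phi^{\pi'}\rangle\|_{\pi,i,t}\le\beta-1$ whenever $\pi$ and $\pi'$ have different labels at level $i$.*

*(b) For every $g\in[-2,2]^T$, fewer than $T$ labels of level $i$ belong to a plan $\pi$ with $\max_t\|g\|_{\pi,i,t}>\beta$.*

**Parameter estimation.** At time $t$, seed $s$ runs one decoder for each level $i$ up to the current one. Using its own rewards $r$, it gives each label $e$ of level $i$ the score
$$\hat G_s(e)=\max\{\|r\|_{\pi,i,t'}:\ \pi\text{ has label }e,\ t'\le t\}.\tag{2}$$

Let $j_k$ and $\Delta_k$ be the bucket and the difference used in the $k$-th tagging round. Define $M_sv\in\mathbb R^i$ by $(M_sv)_k=c_{j_k}(s)\langle v,\Delta_k\rangle$. Call $v\in\Theta-\Theta$ *visible* if every bucket has a tagging round $k\le i$ with $|\langle v,\Delta_k\rangle|>T^{-2}$. A label $e=(s_0,y)$ is *reached from $p\in\mathbb R^i$ through $S\subseteq[m]\setminus\{s_0\}$ with error $\epsilon$* if
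$$\Big\|y-p-M_{s_0}v_0-\sum_{s'\in S}M_{s'}v_{s'}\Big\|_\infty\le\epsilon\tag{3}$$
for some $v_0\in\Theta$ and visible vectors $v_{s'}$.

For a candidate $w\in\Theta$, let $D_s(w,e)$ be the least $j\in\{0,\dots,\ell\}$ such that $e$ is reached from $y_s-M_sw$ with error $(2j+2)\eta$, through a set $S$ with $|S|\le j$ and $s\notin S\cup\{s_0\}$. Here and below, an empty minimum is $\infty$.

With thresholds $\tau_j=(2\ell-2j+3)\beta$, the vote for $w$ is
$$\hat\Phi_s(w)=\sum_{e\ne e_s}(3/4)^{\hat\jmath(w,e)},\qquad\hat\jmath(w,e)=\min\{0\le j\le\ell:\ D_s(w,e)\le j,\ \hat G_s(e)>\tau_j-\beta\}.\tag{4}$$
The decoder returns a maximizer of $\hat\Phi_s$ if the maximum is at least $1$, and returns "clean" otherwise.

Let $i^*$ be the highest level whose decoder returns a candidate $w^*$, with $i^*=-1$ if there is none. On the possibly empty set $J=J(i^*+1,t)$, compute the orthogonalized estimate $\tilde\theta=V_J^{-1}\sum_{t'\in J}\sigma_{t'}h_{t'}r_{t'}$ from the seed's own play. Choose $\hat\theta\in\Theta$ satisfying
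$$\|\hat\theta-\tilde\theta\|_{V_J}\le R_0,\qquad|\langle\hat\theta-w^*,h_{t'}\rangle|\le2/T\ \text{ for all ordinary }t'\le t\text{ outside }J,\tag{5}$$
or arbitrarily if no such point exists. The remaining constants are
$$R_0=\tau_0+\beta+1,\qquad R=2R_0+4,\qquad\gamma=\sqrt2\big(1+R\sqrt{\log_2(2P)}+\sqrt P\big).$$

### 3.3 The Main Result

**Theorem 5.** *Let $L=\log(mT)$. On every oblivious instance, all but $O(dL^6)$ of the $m$ seeds of ECHO have regret $O(d\sqrt T\,L^{9/2})$. In particular,*
$$\log_2(d/\delta)+O(\log\log(T/\delta))$$
*random bits suffice for regret $O(d\sqrt T\log^{9/2}(T/\delta))$ with probability at least $1-\delta$.*

In the two-arm trial we can remove the dependence on $T$ from the seed length, or alternatively obtain polynomial running time.

**Theorem 6.** *Consider the two-arm trial with an oblivious baseline.*

*(a) For every $m$ there is a design whose error is at most $e^{O((\log\log T)^2)}\sqrt{(\log m)/T}$ for all but at most two seeds.*

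*(b) Fix $\delta,\alpha\in(0,1/2)$. For all large $T$, a polynomial-time design with $\log_2(1/\delta)+\log_2\log T+O(1)$ bits has error at most $T^{-1/2+\alpha}$ with probability at least $1-\delta$.*

**Comparison with BOSE.** The regret in Theorem 5 matches that of BOSE, and the lower bound of Dani et al. (2008), up to logarithmic factors. It does not depend on the number of actions. By Proposition 1, the seed length is optimal up to the additive $\log\log$ term once $T\ge d^5\,\mathrm{polylog}(T/\delta)$. By Proposition 3, obliviousness cannot be dropped.

**Comparison with classical designs.** Taking $m=64$ in Theorem 6(a) gives failure probability at most $1/32$. By Proposition 2, a design that fixes its assignments in advance is inconsistent with any bounded number of bits. It needs $(1-o(1))\log_2T$ bits to reach error $T^{-1/2+o(1)}$.

**Expected regret.** Theorem 5 gives expected regret $\tilde O(d\sqrt T+dT/m)$, and Proposition 1 gives the lower bound $T/(2m)$. For fixed $d$, expected regret $\tilde O(\sqrt T)$ therefore takes $\frac12\log_2T\pm O(\log\log T)$ bits.

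## 4 Proof Sketch

We explain the argument in the two-arm trial and prove its central lemma in full. The appendices contain the remaining proofs.

Suppose there are $m$ tagging rounds, and seed $s$ plays $+1$ only in round $s$. Let $u$ be the vector of rewards that action $-1$ would receive in these rounds. Up to rounding, $y_s$ equals $u$ except in coordinate $s$, where it equals $u_s+2\theta$. Seed $s$ thus lacks the single number $u_s$, and every other seed's label contains it.

If the baseline correlates with the signs of another seed, then seed $s$ detects that label and can read off $u_s$. To mislead $s$, the adversary must promote a decoy that differs from $u$ in coordinate $s$ and in few other coordinates. But such a decoy reports all the remaining coordinates correctly, so it helps all the remaining seeds. The vote (4) exploits this.

To state the lemma, consider any finite set of labels containing $e_1,\dots,e_m$, a parameter $\theta\in\Theta$, and a set of *far* candidates that excludes $\theta$. Suppose there are true scores $G(e)$ with the following properties.

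- **(S1)** Fewer than $T$ labels have $G(e)>\beta$.
- **(S2)** $|\hat G_s(e)-G(e)|\le\beta$ whenever $e\ne e_s$.

Say that the distances $D_s$ have *order $k$* if there are numbers $D(e)\in\{0,\dots,\ell,\infty\}$ and sets $S(e)$ of at most $k$ seeds with the following properties.

- **(D1)** $D(e_s)=0$ and $s\in S(e_s)$.
- **(D2)** If $s\notin S(e)$, then $D_s(\theta,e)\le D(e)$.
- **(D3)** If $w$ is far, $e\ne e_s$ and $D_s(w,e)<\ell$, then $s\in S(e)$ and $D(e)\le D_s(w,e)+1$.

The decoder *succeeds* for $s$ if it returns a candidate that is not far, or if it returns "clean" and $G(e_s)\le\tau_0$.

**Lemma 7.** *Under these conditions the decoder fails for fewer than $3k$ seeds. If the distances are fixed and the true scores are nondecreasing over time, then at most $6k\log_2(2T)$ seeds ever fail.*

*Proof.* Define $j(e)=\min\{0\le j\le\ell:D(e)\le j,\ G(e)>\tau_j\}$ and
$$\Phi=\sum_e(3/4)^{j(e)},\qquad\Phi_s=\sum_{e:\,s\in S(e)}(3/4)^{j(e)}.$$
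Then $\Phi\le T$ by (S1), and $\sum_s\Phi_s\le k\Phi$.

If $s\notin S(e)$, then $e\ne e_s$ by (D1), and $\hat\jmath(\theta,e)\le j(e)$ by (D2) and (S2). Hence
$$\hat\Phi_s(\theta)\ge\Phi-\Phi_s.\tag{6}$$

Now let $w$ be far and $e\ne e_s$. If $\hat\jmath(w,e)=j<\ell$, then $G(e)>\tau_j-2\beta=\tau_{j+1}$. By (D3), $s\in S(e)$ and $j(e)\le j+1$. If $\hat\jmath(w,e)=\ell$, then $G(e)>\beta$, and such labels contribute at most $T(3/4)^\ell\le1/9$ in total. Hence
$$\hat\Phi_s(w)\le\tfrac43\Phi_s+\tfrac19.\tag{7}$$

Call $s$ *unlucky* if $\Phi_s>\frac13\max(\Phi,1)$. Fewer than $3k$ seeds are unlucky. For any other seed, (7) bounds the vote for every far candidate by $\frac59\max(\Phi,1)$. If $\Phi\le1$, this is below the threshold $1$. If $\Phi>1$, it is below the vote for $\theta$, which is at least $\frac23\Phi$ by (6). So no far candidate is returned. Moreover, if $G(e_s)>\tau_0$, then $\Phi_s\ge1$ by (D1). This forces $\Phi\ge3$ and $\hat\Phi_s(\theta)\ge2$, so "clean" is not returned. Thus only unlucky seeds fail.

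For the second claim, note that $\Phi$ and $\Phi_s$ are nondecreasing in time. Group the times by the integer $\nu$ with $2^\nu\le\max(\Phi,1)<2^{\nu+1}$. There are at most $\log_2(2T)$ groups. A seed that is unlucky at some time in group $\nu$ has $\Phi_s>2^\nu/3$ at the last time in that group, when $\sum_s\Phi_s<k2^{\nu+1}$. Each group therefore has fewer than $6k$ such seeds. ∎

**Extending to many actions.** Two difficulties arise in the general problem. First, Lemma 4 must cover everything that another seed might do, and $\beta^2$ grows with $\log|\Pi|$. The anchors keep this quantity at $\tilde O(d)$. Second, new directions may appear late in the contexts, and older labels say nothing about them. This is why there is one decoder for each level. The highest decoder that returns a candidate determines the effects in all rounds up to its level, and the next decoder certifies that the later data are clean.

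## 5 Discussion

The randomness needed to overcome confounding depends on whether the confounder reacts to the learner. If it does, nearly linear randomness is required. If it does not, $\log_2(d/\delta)$ bits are almost enough.

The results have limits. ECHO and the design of Theorem 6(a) use exhaustive search, and the logarithmic factors are too large for practical use. The decoders rely on all actions sharing the same baseline, including its noise, as in the model of Krishnamurthy et al. Noise whose law depends on the action is not covered. It remains open whether Theorem 5 can be achieved in polynomial time, and whether its $\log\log$ term can be removed.

## Appendix A. Proofs of Propositions 1–3

We first record two standard facts. The first is the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), in the symmetric form used by Krishnamurthy et al.

**Fact 8.** *Let $\|h_t\|_2\le1$, $|\zeta_t|\le3$ and $\sigma_t\in\{\pm1\}$. Put $V=I+\sum_th_th_t^\top$, $Y=\sum_t\sigma_th_t\zeta_t$ and $Z=\det(V)^{-1/2}\exp(\|Y\|^2_{V^{-1}}/18)$. Appending a term with fixed $(h,\zeta)$ and a uniform sign does not increase $Z$ in expectation. If there are at most $T$ terms and $Z\le x$, then $\|Y\|_{V^{-1}}\le3\sqrt{d\log(1+T)+2\log x}$.*

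*Proof.* We have $Z=\mathbb E_{\lambda\sim N(0,I)}\exp(\langle\lambda,Y\rangle/3-\frac12\sum_t\langle\lambda,h_t\rangle^2)$. Now use $\cosh a\le e^{a^2/2}$ and $\det V\le(1+T)^d$. ∎

**Fact 9.** *If $\|\bar\theta-\theta\|_V\le\gamma$, every action in (1) has regret at most $4\gamma\|h_t\|_{V^{-1}}$. Over the rounds in which $V$ is updated, $\sum_t\|h_t\|^2_{V^{-1}}\le2d\log(1+T)$.*

*Proof.* By Cauchy–Schwarz, an optimal action $a^*$ passes the filter. Any $a$ that passes has regret at most $2\gamma\|z_{t,a^*}-z_{t,a}\|_{V^{-1}}\le4\gamma\|h_t\|_{V^{-1}}$. The sum telescopes against $\log\det V$, since $x\le2\log(1+x)$ on $[0,1]$. ∎

**Proof of Proposition 1.** Use $k$ blocks of $\lfloor T/k\rfloor$ rounds, with zero features in any leftover rounds and no noise. In block $i$ the features are plus and minus the $i$-th basis vector.

Suppose the earlier blocks and $\theta_1,\dots,\theta_{i-1}$ are fixed. Simulate seed $i$ through block $i$ with all rewards in that block equal to zero, and let $a_t\in\{\pm1\}$ be its choices. Choose $\theta_i=\pm k^{-1/2}$ so that at least half of these choices are wrong, and set $f_t=-\theta_ia_t$. Seed $i$ then does see zero rewards, and its regret is at least $\lfloor T/k\rfloor/\sqrt k\ge T/(2k^{3/2})$. Set the unused coordinates of $\theta$ to zero. ∎

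**Proof of Proposition 2.** Let $a^s\in\{\pm1\}^T$ be the assignments of seed $s$, and let $\alpha$ be the maximum in the statement. Draw $c_1,\dots,c_m$ independently and uniformly from $[-\alpha,\alpha]$. Set $f=\sum_sc_sa^s$ and $\xi=0$, and draw $\theta=\pm\alpha/10$ uniformly.

Seed $s$ observes a function of $c_s+\theta$ and the other coefficients. The two possible laws have total variation distance at most $1/10$. So the error is at least $\alpha/10$ with probability at least $0.45$.

The event $\|f\|_\infty>1$ is impossible if $\alpha=1/m$. Otherwise it has probability at most $0.1$, by Hoeffding's inequality and a union bound. Averaging gives an admissible instance with failure probability at least $0.35$. ∎

**Proof of Proposition 3.** For the lower bound, let $\epsilon=\min\{1,d/(7\sqrt{B'})\}$. Use the features $\{\pm d^{-1/2}\}^d$ and draw $\theta$ uniformly from $\{\pm\epsilon d^{-1/2}\}^d$. The noise is i.i.d. with density $\psi^2$, where $\psi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\psi=0$ elsewhere.

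The adversary tracks the seeds consistent with the history. It finds their most common next action $\hat a_t$ and sets $f_t=-\langle\theta,z_{\hat a_t}\rangle$. Whenever $a_t\ne\hat a_t$, the consistent set shrinks by at least half. So there are at most $B'$ such rounds on every history, and in all other rounds the reward is pure noise.

Flipping one coordinate of $\theta$ shifts the reward in such a round by some $x$ with $|x|\le4\epsilon/d$. The Hellinger affinity of the two reward laws is
$$1-\tfrac12\|\psi-\psi(\cdot-x)\|_2^2\ge1-\tfrac12x^2\|\psi'\|_2^2\ge1-\frac{2\pi^2}{49B'}.$$
By backward induction over rounds, the two laws of the seed and history have affinity at least $(1-2\pi^2/(49B'))^{B'}\ge1/2$. The two error probabilities of any test sum to at least half the squared affinity, hence to at least $1/8$.

Each coordinate of each action is therefore wrong with probability at least $1/16$, at a cost of $2\epsilon/d$. Some $\theta$ has expected regret at least $\epsilon T/8$. Since the regret is at most $2\epsilon T$, it is at least $\epsilon T/16$ with probability at least $1/32$.

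For the upper bound, use (1) and its farthest pair, with $\gamma=1+3\sqrt{d\log(1+T)+2\log(1/\delta)}$. Put $\kappa=2d\log(1+T)/B'$. If $\|h_t\|^2_{V^{-1}}\le\kappa$, play $a^+$ and discard the reward. Otherwise choose the sign with a fresh bit, and update $V$ and $\bar\theta=V^{-1}\sum\sigma_th_tr_t$.

Fact 9 shows that at most $B'$ bits are used. Apply Fact 8 with $\zeta_t=g_t+\langle\theta,\mu_t\rangle$, together with Ville's inequality. With probability $1-\delta$ this gives $\|\bar\theta-\theta\|_V\le\gamma$ throughout. Fact 9 then bounds the regret by $8\gamma T\sqrt\kappa$. ∎

## Appendix B. Signs and Tags

**Proof of Lemma 4.** We use the method of conditional expectations (Raghavan, 1988). For a plan $\pi$, a level $i$ and a sequence $\zeta$, let $Z_t(\pi,i,\zeta)$ be the quantity of Fact 8 computed over $J(i,t)$. Consider two families of processes.

1. The processes $Z_t(\pi,i,\zeta)$ for the sequences $\zeta$ in part (a). There are at most $(N+1)|\Theta||\Pi|^2$ of them.
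2. The products $\prod_{k=1}^TZ_{\min(t,t_k)}(\pi_k,i,g')$. Here $g'\in(\mathcal R\cap[-2,2])^T$, the times $t_k$ lie in $[T]$, and the plans $\pi_k$ have distinct labels at level $i$. There are at most $(N+1)(T|\mathcal R||\Pi|)^T$ of them.

Let $\Psi_t$ be the sum of the averages of the two families, omitting an empty family. Initially $\Psi_0\le2$.

In an ordinary round, fix the context and imagine filling the table with independent uniform signs. Labels that differ at level $i$ differ at every later level. Hence, in the first family, the new sign $\sigma_t^\pi$ is independent of $\zeta_t$. In the second family, the factors use independent signs. By Fact 8, $\mathbb E\Psi_t\le\Psi_{t-1}$. Our rule chooses the signs that minimize $\Psi_t$. This rule is public and keeps $\Psi_t\le2$.

Every process in the first family is then at most $X$, which gives (a). Every product in the second is at most $X^T$, so one of its factors is at most $X$. If (b) failed for some $g$, rounding $g$ to $g'$ would change each seminorm by at most $\eta\sqrt T\le1$. We would obtain a product whose factors all exceed $X$, a contradiction. ∎

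From now on we replace $\theta$ by its nearest point in $\Theta$. This changes the regret by at most $1$ and the estimation error by at most $\eta$. The rounded rewards satisfy
$$|r_t-g_t-\langle\theta,z_{t,a_t}\rangle|\le\eta.\tag{8}$$

**Lemma 10.** *Fix a level, and call $w$ far if $\theta-w$ is visible. The distances of Section 3.2 have order $\ell+1$.*

*Proof.* Let $u$ list the values $g_t+\langle\theta,z_{t,a^0}\rangle$ over the tagging rounds up to this level. It is the same for all seeds, and (8) gives
$$\|y_s-M_s\theta-u\|_\infty\le\eta.\tag{9}$$

Suppose $e=(s_0,y)$ is reached from $u$ through both $S$ and $S'$, each of size at most $\ell$ and with error $(2\ell+1)\eta$. We claim that $S=S'$. Otherwise, by symmetry, there is $s\in S\setminus S'$. Some bucket has code value $1$ for $s$ and $0$ for the at most $2\ell$ other members of $S\cup S'\cup\{s_0\}$. In a tagging round $k$ of this bucket, the two instances of (3) differ by $\langle v_s,\Delta_k\rangle$. So $|\langle v_s,\Delta_k\rangle|\le(4\ell+2)\eta=T^{-2}$ throughout the bucket, contradicting the visibility of $v_s$.

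Let $D(e)$ be the least $j\le\ell$ such that $e$ is reached from $u$ with error $(2j+1)\eta$ through a set $S$ of size at most $j$. Put $S(e)=S\cup\{s_0\}$, or $S(e)=\emptyset$ if $D(e)=\infty$.

Properties (D1) and (D2) follow from (9). For (D3), note that $y_s-M_sw$ is within $\eta$ of $u+M_s(\theta-w)$. If $w$ is far and $S$ witnesses $D_s(w,e)=j<\ell$, then $e$ is reached from $u$ through $S\cup\{s\}$ with error $(2j+3)\eta$. Hence $D(e)\le j+1$, and $s\in S(e)$ by the uniqueness just proved. ∎

## Appendix C. Proof for the Two-Action Case

### Proof of Theorem 6(a)

We iterate the tagging so that each label can mislead only one seed. The construction parallels the classical use of iterated covers to increase the girth of a graph.

**Labels.** The stage-0 label of a seed is the seed itself. Let $Q=\lceil\log_2(2\ell+1)\rceil$. For $q=0,\dots,Q-1$, fix a $2^Q$-cover-free code on the set of all possible stage-$q$ labels. Each seed plays the codeword of its stage-$q$ label, with $+1$ for a one and $-1$ for a zero. Appending the rounded rewards gives its stage-$(q+1)$ label. A final label $e$ thus specifies a seed, rewards $y_e$ and actions $a_e$.

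Each stage multiplies the logarithm of the number of labels by $O(\log^3T)$. So this logarithm, and the number of tagging rounds, are at most $\Lambda=e^{O((\log\log T)^2)}\log m$. If $\Lambda>T/2$, the estimate $0$ meets the stated bound. Assume $\Lambda\le T/2$.

**Chains.** Two final labels $e,e'$ are *$w$-linked* if they have different seeds and $\|(y_e-wa_e)-(y_{e'}-wa_{e'})\|_\infty\le2\eta$. By (8), the labels $e_1,\dots,e_m$ are pairwise $\theta$-linked. A *chain* of length $j$ is a sequence of labels $e^0,\dots,e^j$ in which $e^{i-1}$ and $e^i$ are $w_i$-linked for some $w_i\in\Theta$, with $|w_i-w_{i+1}|>1/T$ for $1\le i<j$.

We claim that, for $q\le Q$, the ends of a chain of length $1\le j\le2^q$ have different stage-$q$ labels. For $q=0$ their seeds differ. Suppose the claim holds for $q$. It suffices to treat $2^q<j\le2^{q+1}$.

Put $i=2^q$. The stage-$q$ label of $e^i$ differs from that of every other member of the chain. So in some round of stage $q+1$, the label $e^i$ plays $+1$ and all the others play $-1$. Summing the link conditions in this round shows that the rewards of $e^j$ and $e^0$ differ by $2(w_i-w_{i+1})$, up to an error of $2j\eta\le2T^{-2}$. This difference is nonzero, which proves the claim.

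**Distances.** Call $w$ far if $|w-\theta|>1/T$. Let $D_s(w,e)$ be the least $j\le\ell$ for which a chain of length $j+1$ with $w_1=w$ leads from $e_s$ to $e$.

Say that $e$ *descends from $s$ in $j$ steps* if $j=0$ and $e=e_s$, or if a chain of length $j$ with $w_1$ far leads from $e_s$ to $e$. A label cannot descend from two different seeds in at most $\ell$ steps each. Joining the two chains by a $\theta$-link would give a chain from $e$ to itself of length between $1$ and $2\ell+1\le2^Q$.

Let $D(e)$ be the least $j\le\ell$ such that $e$ descends from some seed in $j$ steps. Let $S(e)$ consist of that seed, or be empty if $D(e)=\infty$. Properties (D1) and (D3) follow from the definitions and this uniqueness. Property (D2) follows by prepending a $\theta$-link from $e_s$. The distances therefore have order $1$.

**Estimation.** In the remaining $T'\ge T/2$ rounds, apply the construction of Lemma 4 with a single level, with the final labels as plans, and with $h_t=1$ and $\mu_t=0$. Then $\beta=O(\sqrt{\Lambda+\log T})$. Let
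$$G(e)=\Big|\sum_t\sigma_t(e)g_t\Big|\Big/\sqrt{1+T'},$$
and define $\hat G_s$ in the same way from the rewards. Lemma 4 and (8) give (S1) and (S2). By Lemma 7, the decoder fails for at most two seeds.

If the decoder returns a candidate, output it. Otherwise output $\frac1{T'}\sum_t\sigma_t(e_s)r_t$. When the decoder succeeds, the error is $O(1/T)$ in the first case and $O(\tau_0/\sqrt T)=O(\ell\beta/\sqrt T)$ in the second. ∎

### Proof of Theorem 6(b)

Let $m$ be the least power of two that is at least $3(\ell+1)/\delta$. Use the $m$ tagging rounds of Section 4, which correspond to the identity code with one round per bucket. Lemma 10 applies, and a candidate that is not far is within $T^{-2}$ of $\theta$. Condition (3) separates across coordinates and $|\Theta|=\mathrm{poly}(T)$, so $D_s(w,e)$ is computable in polynomial time.

**Signs.** We replace the sign table by a Parvaresh–Vardy code (2005), analyzed as in Guruswami et al. (2009), and concatenate it with a Hadamard code. Let $H$ and $q$ be the least powers of two with $H\ge\log^{5/\alpha}T$ and $q\ge H\log^5T$. Let $\nu$ be the largest integer with $q^{\nu+1}\le T/2$. For large $T$ we have $H^\nu\ge T^{1-\alpha}$. Put $\epsilon=5\sqrt{q/H^\nu}\le T^{-1/2+\alpha/2+o(1)}$.

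A label has $b=O(\log^2T)$ bits. Regard it as a polynomial $e$ of degree less than $b$ over $\mathbb F_q$. Fix an irreducible polynomial $E$ of degree $b$, and let $e^{(i)}=e^{H^i}\bmod E$. Use one block of $q^\nu$ rounds for each $x\in\mathbb F_q$, ignoring leftover rounds. In block $x$, label $e$ plays the row of the Hadamard matrix indexed by
$$C_x(e)=(e^{(0)}(x),\dots,e^{(\nu-1)}(x))\in\mathbb F_q^\nu .$$

**Scores.** Let $\hat g_x(C)$ be the average over block $x$ of the baseline times row $C$. Define
$$G(e)=\sum_x\min\big\{1,\ (|\hat g_x(C_x(e))|/\epsilon-1)_+\big\},\qquad\beta=bH\nu,$$
and define $\hat G_s$ likewise from the rewards. Distinct labels share a row in fewer than $b$ blocks, and distinct rows are orthogonal. So for $e\ne e_s$ we have $|\hat G_s(e)-G(e)|\le b+q\eta/\epsilon\le\beta$, which is (S2).

By Parseval's identity, for a sequence bounded by $4$, at most $16q/\epsilon^2<H^\nu$ rows have a coefficient of magnitude above $\epsilon$ in some block. Hence a nonzero polynomial $F$ in $\nu$ variables, of degree less than $H$ in each, vanishes on the indices of all these rows.

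If $G(e)>\beta$, then $F(e^{(0)},\dots,e^{(\nu-1)})$ has more roots in $\mathbb F_q$ than its degree, so it is zero. Thus $e$ is a root of $F(Z,Z^H,\dots,Z^{H^{\nu-1}})$ in the field of polynomials modulo $E$. This univariate polynomial is nonzero and has degree less than $H^\nu\le T$, which proves (S1).

The same argument applied to the rewards lists every label with $\hat G_s(e)>\beta$, and hence every label that contributes to (4). In characteristic two, constructing $E$ and finding roots take deterministic polynomial time (Shoup, 1990; Berlekamp, 1970).

**Estimation.** By Lemma 7, the decoder succeeds with probability at least $1-\delta$. If it returns a candidate, output it. Otherwise output the median of the $q$ block averages of $a_tr_t$. In that case success means $G(e_s)\le\tau_0=O(H\log^4T)<q/2$. So more than half of these averages are within $2\epsilon+\eta$ of $\theta$, and so is their median. ∎

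## Appendix D. Proof for the General Case

We prove Theorem 5. Fix an oblivious instance.

**Few seeds fail.** Fix a level $i$. Define $G(e)$ by (2) with the baseline $g$ in place of $r$. These scores do not depend on the seed and are nondecreasing in time. Lemma 4(b) gives (S1).

Let $\pi_s$ be a plan that the execution of seed $s$ follows. If $\pi$ has a label other than $e_s$ at level $i$, then (8) and Lemma 4(a) give
$$\|r-g\|_{\pi,i,t}\le\|\langle\theta,\phi^{\pi_s}\rangle\|_{\pi,i,t}+\eta\sqrt T\le\beta .$$
This proves (S2). The distances at level $i$ do not change after the $i$-th tagging round. By Lemmas 7 and 10, at most
$$6(N+1)(\ell+1)\log_2(2T)\tag{10}$$
seeds ever have a failing decoder at any level. Fix any other seed $s$.

**The estimate is accurate.** We show that $\theta$ satisfies (5) after every ordinary round.

If $i^*\ge0$, then $v=\theta-w^*$ is not visible at level $i^*$. Some bucket $j$ therefore has $\|v\|^2_{U_j}\le4T^{-2}+T^{-3}$ at that level and at all lower levels. Every ordinary round $t'$ satisfies $\|2h_{t'}\|_{U_j^{-1}}\le1$ for the matrix $U_j$ in force at that time. So $|\langle v,h_{t'}\rangle|\le2/T$ whenever $t'$ has level at most $i^*$. This is the second condition in (5).

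Next, either $J$ is empty or the decoder at level $i^*+1$ returned "clean." In both cases $\|g\|_{\pi_s,i^*+1,t}\le\tau_0$. By (8),
$$V_J(\tilde\theta-\theta)=-\theta+\sum_{t'\in J}\sigma_{t'}h_{t'}\big(g_{t'}+\langle\theta,\mu_{t'}\rangle+\varepsilon_{t'}\big),\qquad|\varepsilon_{t'}|\le\eta .$$
Lemma 4(a) now gives $\|\tilde\theta-\theta\|_{V_J}\le1+\tau_0+(\beta-1)+1=R_0$, which is the first condition.

Since both $\theta$ and $\hat\theta$ satisfy (5),
$$\|\hat\theta-\theta\|_V^2\le4R_0^2+T(4/T)^2\le R^2.\tag{11}$$

**The center is accurate.** The binary expansion of the current number of anchors splits them into at most $\log_2(2P)$ groups. The values in each group were last set together, from a single $\hat\theta$. At that moment $W\preceq V$, so (11) gives $\sum\langle b_p,\hat\theta-\theta\rangle^2\le R^2$ over the group. Including rounding, the errors $\rho_p=\omega_p-\langle b_p,\theta\rangle$ satisfy $\|\rho\|_2\le R\sqrt{\log_2(2P)}+\sqrt P$.

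We have $W(\bar\theta-\theta)=-\theta+\sum_pb_p\rho_p$, and $V\preceq2W$ at the start of each round. Therefore
$$\|\bar\theta-\theta\|_V\le\sqrt2\,(1+\|\rho\|_2)\le\gamma .$$

**Regret.** Each tagging round costs at most $2$. Fact 9 and Cauchy–Schwarz give
$$\mathrm{Reg}(T)\le1+2N+4\gamma\sqrt{2dT\log(1+T)} .$$
Finally, $\ell=O(L)$, $n=O(L^3)$ and $N=O(dL^4)$. Since $|\Pi|=m|\mathcal R|^N(2T+1)^{P'}$, we have $\log|\Pi|=O(dL^5)$. Hence $\beta=O(\sqrt d\,L^{5/2})$ and $\gamma=O(\sqrt d\,L^4)$. The regret is $O(d\sqrt T\,L^{9/2})$, and the count (10) is $O(dL^6)$.

Take $m$ to be the least power of two above $C(d/\delta)\log^6(T/\delta)$, for a large enough constant $C$. Then $L=O(\log(T/\delta))$, and at most a $\delta$ fraction of the seeds fail. ∎
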